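# A MOMENT PROOF OF UNIFORM CONSISTENCY FOR WAVELET REGRESSION WITH UNIFORMLY MIXING DATA

Claude

*Autonomous unpublished manuscript*

## Abstract

A regression function can be estimated from a time series by a weighted average whose weights come from a wavelet projection kernel. Xiong and Milliken (1996) showed that this estimator converges completely, uniformly on a compact set. They assume uniformly mixing data, a bounded and uniformly continuous regression function, regular design densities, bounded moments of some order $\beta>2$, locally bounded conditional variances, and a resolution that grows slowly enough. Their proof uses truncation, a covering argument and Collomb's exponential inequality. We replace all three by one bound on the $\beta$-th moments of the empirical scaling coefficients. The resulting proof is short and self-contained. It gives the whole theorem and does not use the bound on the conditional variances.

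**Key Words:** Scaling Function, Uniform Mixing, Moment Inequality, Complete Convergence.

## 1 Introduction

Suppose that observations $(\mathbf X_i,y_i)\in\mathbb R^d\times\mathbb R$ share an unknown regression function $r(\mathbf x)=E(y_i\mid \mathbf X_i=\mathbf x)$. Watson (1964) and Nadaraya (1964) estimated $r$ by averaging the responses with kernel weights. Collomb (1984) and Györfi et al. (1989) established uniform complete convergence of such averages for mixing data. Using the projection kernel $E_m$ of a multiresolution analysis for the weights gives

$$\hat r_n^m(\mathbf x)=\frac{\sum_{i=1}^n E_m(\mathbf x,\mathbf X_i)\,y_i}{\sum_{i=1}^n E_m(\mathbf x,\mathbf X_i)} .$$

Antoniadis et al. (1994) treated this estimator for independent data. Xiong and Milliken (1996, Theorem 4.1) proved its uniform complete convergence for uniformly mixing data that need not be stationary, under the six conditions listed in Section 4. They truncate the responses, quote Collomb's inequality at each fixed point, pass to the supremum through a covering and a Lipschitz bound, and then estimate the discarded tails.

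Later work gives uniform rates in other settings. Masry (2000) considered stationary strongly mixing data under Besov smoothness. Giné and Nickl (2009) applied empirical process methods to wavelet density estimators for independent data. Chen and Christensen (2015) applied matrix exponential inequalities to wavelet least squares with stationary regressors and martingale difference errors. These results do not cover the hypotheses of Xiong and Milliken, and we know of no other proof of their theorem.

Our proof bounds the random error by the $\ell^\beta$ norm of its scaling coefficients. By Hölder's inequality, the $\beta$-th moments of these coefficients can be summed over the whole lattice $\mathbb Z^d$. Under the six conditions, the sum is $O(n^{1-\xi(\beta+2)/2})$, where $\xi$ is the parameter that limits the resolution. This bound is summable in $n$ exactly when $\xi>4/(\beta+2)$, which is what the theorem assumes. Markov's inequality then controls the random error.

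The ingredients have precedents. Bounding wavelet estimators through moments of their coefficients is familiar from $L^p$ density estimation: see Kerkyacharian and Picard (1992) and, for mixing data, Leblanc (1996) and Tribouley and Viennet (1998). Our moment inequality is of the type introduced by Rosenthal (1970). The bias and the ratio are treated by the standard arguments, which Xiong and Milliken also use. What we add is the observation that one untruncated moment bound suffices for their theorem, together with a short proof of that bound under their mixing condition.

Section 2 verifies three properties of the kernel. Section 3 proves the moment inequality, and Section 4 proves the theorem.

## 2 Multiresolution Analysis and the Projection Kernel

Let $\Phi$ be the real or complex scaling function of a regular multiresolution analysis of $L^2(\mathbb R^d)$. We need only the following parts of this assumption. The function $\Phi$ is continuous, its integer translates are orthonormal, and $|\Phi(\mathbf x)|\le C_p(1+|\mathbf x|)^{-p}$ for every $p$. The orthogonal projections $E_m$ with kernels

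$$E_m(\mathbf x,\mathbf u)=2^{md}\sum_{\mathbf k\in\mathbb Z^d}\Phi(2^m\mathbf x-\mathbf k)\,\overline{\Phi(2^m\mathbf u-\mathbf k)}$$

satisfy $E_mf\to f$ in $L^2$ for every $f\in L^2(\mathbb R^d)$.

Throughout, $C$ denotes a constant whose value may change. It depends only on $\Phi$ and on the fixed quantities in the hypotheses. The next facts are standard (Meyer, 1990), and we prove them for completeness.

**Lemma 2.1.** For all $\mathbf x,\mathbf u\in\mathbb R^d$,

(a) $\sum_{\mathbf k}|\Phi(\mathbf x-\mathbf k)|\le C$;

(b) $|E_0(\mathbf x,\mathbf u)|\le C(1+|\mathbf x-\mathbf u|)^{-d-1}$;

(c) $\int E_0(\mathbf x,\mathbf u)\,d\mathbf u=1$.

*Proof:* The decay of $\Phi$ gives (a). It also gives (b), since $1+|\mathbf x-\mathbf u|\le(1+|\mathbf x-\mathbf k|)(1+|\mathbf u-\mathbf k|)$.

The integral in (c) is a continuous $\mathbb Z^d$-periodic function $c(\mathbf x)$. Let $\chi$ be the indicator of $U=(0,1)^d$. By (b), $c(2^m\mathbf x)-E_m\chi(\mathbf x)\to0$ boundedly on $U$. As $E_m\chi\to\chi$ in $L^2$, periodicity gives $\int_U|c-1|^2=\int_U|c(2^m\mathbf x)-1|^2d\mathbf x\to0$. Hence $c=1$. ∎

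## 3 Mixing Conditions and a Moment Inequality

**Definition 3.1.** The mixing coefficients of a sequence $(Z_i)_{i\ge1}$ are

$$\varphi_q=\sup|P(B\mid F)-P(B)|,$$

where the supremum runs over $j\ge1$, $F\in\sigma(Z_i:i\le j)$ with $P(F)>0$, and $B\in\sigma(Z_i:i\ge j+q)$. The sequence is *uniformly mixing* if $\varphi_q\to0$.

Rosenthal inequalities for uniformly mixing sequences are due to Shao, Peligrad and Utev; see Merlevède and Peligrad (2013) for references. The version below involves a single mixing coefficient, and its proof uses three classical devices. We expand $|s+w|^\beta$ and argue by induction, as in Doob (1953). We attach the mixing coefficient only to the moment of the past, as in the covariance inequality of Ibragimov (1962). Finally, we split the indices into residue classes, as Hoeffding (1963) did for finitely dependent sequences.

**Theorem 3.1.** Let $\beta>2$, and let $W_i\in L^\beta$ be a real or complex measurable function of $Z_i$ for $1\le i\le n$. Let $q\in\{1,\dots,n\}$, put $\theta=q/n$, and suppose that $\varphi_q\le A\theta$. Then

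$$E\Big|\frac1n\sum_{i=1}^n(W_i-EW_i)\Big|^\beta\le\frac Cn\sum_{i=1}^n\Big[\theta^{\beta-1}E|W_i|^\beta+\theta^{\beta/2}\big(E|W_i|^2\big)^{\beta/2}\Big],$$

where $C$ depends only on $\beta$ and $A$.

*Proof:* At the cost of a constant, we may take the $W_i$ real and centered. Put

$$\sigma_i^2=EW_i^2,\qquad b_i=E|W_i|^\beta+\theta^{1-\beta/2}\sigma_i^\beta .$$

First add $W_i$ to a real number $s$. The linear term in Taylor's formula has mean zero, so

$$E|s+W_i|^\beta\le|s|^\beta+C|s|^{\beta-2}\sigma_i^2+CE|W_i|^\beta\le(1+C\theta)|s|^\beta+Cb_i. \tag{3.1}$$

For the second inequality, consider separately the cases $\sigma_i^2\le\theta s^2$ and $\sigma_i^2>\theta s^2$.

Next add $W_i$ to a real variable $S\in L^\beta$ that is measurable with respect to $\sigma(Z_j:j\le i-q)$. Let $Q$ be the law of $W_i$, and let $Q_s$ be its conditional law given $S=s$. For each Borel set $B$, the event $\{Q_S(B)-Q(B)>\varphi_q\}$ is null, since otherwise conditioning on it would contradict Definition 3.1. Letting $B$ run through a countable generating algebra shows that the measure $(Q_s-Q)^+$ has mass at most $\varphi_q$ for almost every value $s$ of $S$. Also

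$$Q_s\le Q+(Q_s-Q)^+,\qquad (Q_s-Q)^+\le Q_s .$$

Integrating $|s+w|^\beta\le2^\beta(|s|^\beta+|w|^\beta)$ against $(Q_s-Q)^+$ therefore gives

$$\int|s+w|^\beta Q_s(dw)\le E|s+W_i|^\beta+2^\beta\varphi_q|s|^\beta+2^\beta\int|w|^\beta Q_s(dw).$$

Average over the law of $S$. By (3.1) and $\varphi_q\le A\theta$,

$$E|S+W_i|^\beta\le(1+C\theta)E|S|^\beta+Cb_i. \tag{3.2}$$

For $1\le j\le q$, let $T_j$ be the sum of the $W_i$ with $i\equiv j\pmod q$. It has at most $2/\theta$ terms, and $(1+C\theta)^{2/\theta}\le e^{2C}$. Adding its terms in order and using (3.2) gives $E|T_j|^\beta\le C\sum_{i\equiv j}b_i$. By convexity,

$$E\Big|\frac1n\sum_{j=1}^qT_j\Big|^\beta\le\frac{q^{\beta-1}}{n^\beta}\sum_{j=1}^qE|T_j|^\beta\le\frac{C\theta^{\beta-1}}n\sum_{i=1}^nb_i .\qquad∎$$

## 4 Consistency of the Wavelet Estimator

Let $Z_i=(\mathbf X_i,y_i)$, with $E(y_i\mid\mathbf X_i=\mathbf x)=r(\mathbf x)$ for every $i$. Fix a compact set $G\subset\mathbb R^d$ and an open $\epsilon_0$-neighborhood $G_{\epsilon_0}$ of it. The estimator $\hat r_n^m$ may be given any fixed value where its denominator vanishes.

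**Definition 4.1.** Random variables $V_n$ converge *completely* to $0$, written $V_n\xrightarrow{P.co.}0$, if $\sum_nP(|V_n|>\epsilon)<\infty$ for every $\epsilon>0$.

The conditions of Xiong and Milliken are as follows, with their numbering.

(1) The sequence $(Z_i)$ is uniformly mixing.

(2) The function $r$ is bounded and uniformly continuous on $\mathbb R^d$.

(3) There are $\Gamma,\gamma>0$ such that, for all $i$, $P(\mathbf X_i\in B)\le\Gamma\mu(B)$ for Borel sets $B\subset\mathbb R^d$ and $P(\mathbf X_i\in B)\ge\gamma\mu(B)$ for Borel sets $B\subset G_{\epsilon_0}$. Here $\mu$ is Lebesgue measure.

(4) The densities $h_i$ of the $\mathbf X_i$ are uniformly equicontinuous on $G_{\epsilon_0}$.

(5) For some $\beta>2$, $\sup_iE|y_i|^\beta<\infty$. In addition, $\operatorname{Var}(y_i\mid\mathbf X_i=\mathbf x)$ is bounded over all $i$ and all $\mathbf x\in G_{\epsilon_0}$.

(6) The resolution $m=m(n)$ tends to infinity, and for some $\xi\in(\frac4{\beta+2},1)$,

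$$\frac{n^{1-\xi}}{2^{md}\,k_n\ln n}\to\infty .$$

Here $(k_n)$ is a nondecreasing sequence of integers with $1\le k_n\le n$ and $n\varphi_{k_n}/k_n\le A$ for a constant $A$.

By (3) and (4), we may take $0\le h_i\le\Gamma$ everywhere and $h_i\ge\gamma$ on $G$.

**Theorem 4.1** (Xiong and Milliken, 1996). If conditions (1)–(6) hold, then

$$\sup_{\mathbf x\in G}|\hat r_n^m(\mathbf x)-r(\mathbf x)|\xrightarrow{P.co.}0 .$$

The proof uses one lemma for the random error and one for the bias. Write $M=2^{md}$, $\theta=k_n/n$, and

$$f_n(\mathbf x)=\frac1n\sum_{i=1}^nE_m(\mathbf x,\mathbf X_i)y_i,\qquad g_n(\mathbf x)=\frac1n\sum_{i=1}^nE_m(\mathbf x,\mathbf X_i),\qquad H_n=\frac1n\sum_{i=1}^nh_i .$$

**Lemma 4.1.** Suppose that $\beta>2$, $\sup_iE|y_i|^\beta<\infty$, $h_i\le\Gamma$ for all $i$, $\varphi_{k_n}\le A\theta$ and $M\theta\le1$. Then

$$E\sup_{\mathbf x\in\mathbb R^d}|f_n(\mathbf x)-Ef_n(\mathbf x)|^\beta\le CM(M\theta)^{\beta/2}.$$

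*Proof:* Put

$$W_{i\mathbf k}=My_i\,\overline{\Phi(2^m\mathbf X_i-\mathbf k)},\qquad D_{\mathbf k}=\frac1n\sum_{i=1}^n(W_{i\mathbf k}-EW_{i\mathbf k}).$$

Then $f_n(\mathbf x)-Ef_n(\mathbf x)=\sum_{\mathbf k}D_{\mathbf k}\Phi(2^m\mathbf x-\mathbf k)$. Lemma 2.1(a) justifies taking the expectation term by term, and it gives

$$\sup_{\mathbf x}|f_n(\mathbf x)-Ef_n(\mathbf x)|^\beta\le C\sup_{\mathbf k}|D_{\mathbf k}|^\beta\le C\sum_{\mathbf k}|D_{\mathbf k}|^\beta. \tag{4.1}$$

The weights $a_{i\mathbf k}=|\Phi(2^m\mathbf X_i-\mathbf k)|^2$ satisfy $\sum_{\mathbf k}a_{i\mathbf k}\le C$, again by Lemma 2.1(a). They also satisfy $Ea_{i\mathbf k}\le\Gamma/M$, since $\int|\Phi|^2=1$. Boundedness of the weights and Hölder's inequality give, respectively,

$$E|W_{i\mathbf k}|^\beta\le CM^\beta E(|y_i|^\beta a_{i\mathbf k}),$$

$$\big(E|W_{i\mathbf k}|^2\big)^{\beta/2}\le M^\beta(Ea_{i\mathbf k})^{\beta/2-1}E(|y_i|^\beta a_{i\mathbf k})\le CM^{1+\beta/2}E(|y_i|^\beta a_{i\mathbf k}).$$

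Now $\sum_{\mathbf k}E(|y_i|^\beta a_{i\mathbf k})\le CE|y_i|^\beta\le C$. Applying Theorem 3.1 with $q=k_n$ and summing over $\mathbf k$, we obtain

$$\sum_{\mathbf k}E|D_{\mathbf k}|^\beta\le CM\big[(M\theta)^{\beta-1}+(M\theta)^{\beta/2}\big].$$

Since $M\theta\le1$ and $\beta-1>\beta/2$, the lemma follows from (4.1). ∎

**Lemma 4.2.** If (2)–(4) hold and $m\to\infty$, then $\sup_G|Ef_n-rH_n|\to0$.

*Proof:* Let

$$\omega(t)=\sup\{|r(\mathbf u)h_i(\mathbf u)-r(\mathbf x)h_i(\mathbf x)|:\ i\ge1,\ \mathbf x\in G,\ |\mathbf u-\mathbf x|\le t\}.$$

By (2)–(4), $\omega$ is bounded and $\omega(t)\to0$ as $t\to0$. Conditioning on $\mathbf X_i$ in the $i$-th term gives $Ef_n(\mathbf x)=\int E_m(\mathbf x,\mathbf u)r(\mathbf u)H_n(\mathbf u)\,d\mathbf u$. Substitute $\mathbf u=\mathbf x+2^{-m}\mathbf v$ and use Lemma 2.1(b) and (c) to get

$$\sup_G|Ef_n-rH_n|\le C\int_{\mathbb R^d}\frac{\omega(2^{-m}|\mathbf v|)}{(1+|\mathbf v|)^{d+1}}\,d\mathbf v .$$

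The right side tends to $0$ by dominated convergence. ∎

**Proof of Theorem 4.1.** By (6), $Mk_n\le n^{1-\xi}$ for large $n$. Hence $M\le n^{1-\xi}$ and $M\theta\le n^{-\xi}$. For such $n$ and any $\epsilon>0$, Markov's inequality and Lemma 4.1 give

$$P\Big(\sup_G|f_n-Ef_n|>\epsilon\Big)\le C\epsilon^{-\beta}\,n^{1-\xi(\beta+2)/2}.$$

This is summable because $\xi>4/(\beta+2)$. By Lemma 4.2, $\sup_G|f_n-rH_n|\xrightarrow{P.co.}0$. The same argument with $y_i=1$ and $r=1$ applies to $g_n$. Thus

$$\Delta_n=\sup_G|f_n-rH_n|+\sup_G|g_n-H_n|\xrightarrow{P.co.}0 .$$

Recall that $H_n\ge\gamma$ on $G$. If $\Delta_n\le\gamma/2$, then throughout $G$ we have $|g_n|\ge\gamma/2$ and

$$|\hat r_n^m-r|=\frac{|(f_n-rH_n)-r(g_n-H_n)|}{|g_n|}\le C\Delta_n .$$

Therefore

$$\sum_nP\Big(\sup_G|\hat r_n^m-r|>\epsilon\Big)\le\sum_nP\big(\Delta_n>\min(\gamma/2,\ \epsilon/C)\big)<\infty .\qquad∎$$

**Remark.** The proof does not use the conditional variance bound in (5), the monotonicity of $k_n$, or any derivative of $\Phi$. The displayed limit in (6) serves only to ensure that

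$$\sum_n2^{md}\Big(\frac{2^{md}k_n}{n}\Big)^{\beta/2}<\infty .$$

It may be replaced by this condition, which also forces $M\theta\le1$ for large $n$. In particular, the factor $\ln n$ can be omitted.

## 5 Conclusions

Under conditions (1)–(6), the random error of the wavelet estimator can be controlled at the one moment order that the hypotheses supply. Inequality (4.1) takes the place of the covering argument. Working with $\beta$-th moments removes the truncation and its tail estimate. Dependence enters only through the recursion (3.2), which takes the place of Collomb's inequality. The argument is aimed at consistency: we claim neither optimal rates nor that the range of $\xi$ is the widest possible.
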